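# Separation probability of unconstrained joint diagonalization under orthogonal mixing and its application to blind source separation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Non-orthogonal joint diagonalization; Hybrid trust region method; Degenerate solution; Blind source separation

## Abstract

We ask how often joint diagonalization separates $N$ sources when its cost is minimized with no normalization. Suppose that the data are exact and that the mixing matrix and the source profiles are orthogonal, as for the fourth-order cumulant matrices of whitened signals. From a Gaussian start, every orthogonally equivariant method returns an exact separator with probability at most $N!/N^N$. This class includes the hybrid trust region method with a scalar initial matrix, and gradient flow attains the bound. If we require only that each source dominate some output, the best probability over all such methods is $\exp(-(c_*+o(1))N)$, where $c_*=0.5712\ldots$ is explicit. For gradient flow on the off-diagonal cost, the bound $N!/N^N$ extends, up to an arbitrarily small error, to any linearly independent profiles whose norms are sufficiently spread out.

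## 1. Introduction

Joint diagonalization (JD) has been a standard route to blind source separation (BSS) since the cumulant method of Cardoso and Souloumiac [2]. Once the orthogonality constraint is removed, the off-diagonal cost can be lowered by shrinking the diagonalizer. Most algorithms therefore fix its determinant [3], penalize small determinants [4], or normalize its rows [5]. Ding, Li and Zhang [6] study when the cost can tend to zero at fixed determinant.

Zeng and Feng [1] take a different course. They treat the diagonal targets as variables and minimize the resulting cost without constraints. Their hybrid trust region method (HTRM) replaces a rejected trial step by a quasi-Newton step. Their Lemma 1 asserts that a vanishing cost forces separation. Its proof takes the limiting matrix to be nonsingular, and in that case the conclusion holds for pairwise non-parallel source profiles [7]. This leaves a question that we have not found in the literature: *how often does an unconstrained method arrive at a separating matrix?*

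We answer it for exact data with orthogonal mixing and orthogonal profiles. The cost then has a hidden symmetry, under which the contributions of each source can be permuted among the outputs independently of the other sources. For methods that respect this symmetry, a Gaussian start gives success probability at most $N!/N^N$ (Theorem 1). This alone is not conclusive, because iterates may approach a singular matrix while their normalized rows separate the sources. Our main result, Theorem 2, allows for this and finds the exact exponential rate. Theorems 3–5 treat gradient flow, including the identity start and certain correlated profiles.

The closest earlier result is that of Ge et al. [5]. For the same quartic cost, with equal weights and *unit rows*, they show that all local minima separate. Rebjock and Boumal [8] show that exact trust region steps can fail to be captured by non-isolated minima. Neither work gives a failure probability for the unconstrained problem. The use of equivariance to obtain impossibility results comes from learning theory [9,10]. The selection of the largest initial coordinate in Theorem 3 parallels the tensor power method [11].

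Section 2 states the problem and exhibits the symmetry. Section 3 bounds the separation probability, and Section 4 applies the results to BSS. Section 5 lists numerical values and Section 6 concludes. Two longer proofs are in the appendices.

## 2. Non-orthogonal joint diagonalization problem

Let $N\ge2$, let $\tilde A\in\mathbb R^{N\times N}$ be nonsingular, and consider

$$M_i=\tilde A\,\operatorname{diag}(\ell_1(i),\dots,\ell_N(i))\,\tilde A^T,\qquad i=1,\dots,K.\tag{1}$$

We call $\ell_k\in\mathbb R^K$ the *profile* of source $k$. The two costs compared in [1] are

$$F(A,\{\Lambda_i\})=\sum_i\|AM_iA^T-\Lambda_i\|^2,\qquad \widehat F(A)=\sum_i\|\operatorname{Off}(AM_iA^T)\|^2,\tag{2}$$

where the $\Lambda_i$ are diagonal, so that $F\ge\widehat F$. Norms and gradients refer to the Frobenius inner product.

Put $W=A\tilde A=(w_{jk})$. Row $j$ of $W$ describes output $j$, and its column $u_k$ describes source $k$. Since $AM_iA^T=\sum_k\ell_k(i)u_ku_k^T$,

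$$\widehat F=2\sum_{j<l}\Big\|\sum_kw_{jk}w_{lk}\ell_k\Big\|^2.\tag{3}$$

We call $A$ a *separator* if $W$ has exactly one nonzero entry in each row and column. Source $k$ *dominates* output $j$ if $|w_{jk}|>|w_{jm}|$ for all $m\ne k$. We call $A$ a *weak separator* if every source dominates some output. This notion is unaffected by rescaling the rows, and it includes every matrix whose normalized rows are close to those of a separator.

**Lemma 1.** *If the profiles are linearly independent, then $\widehat F(A)=0$ if and only if each column of $W$ has at most one nonzero entry.*

**Proof.** By (3), the cost vanishes exactly when $w_{jk}w_{lk}=0$ for all $k$ and all $j\ne l$. ∎

The zero set thus consists of $N^N$ subspaces, of which $N!$ contain separators. The following assumption makes them all equivalent.

**(O)** *The matrix $\tilde A$ is orthogonal, and the profiles are nonzero and mutually orthogonal.*

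**Lemma 2.** *Assume (O). For any permutation matrices $\Pi_1,\dots,\Pi_N$, the map $u_k\mapsto\Pi_ku_k$ is an orthogonal transformation of $A$ that preserves $\widehat F$. It extends to an orthogonal transformation of $(A,\{\Lambda_i\})$ that preserves $F$.*

**Proof.** Put $\kappa_k=\|\ell_k\|$. Extend the vectors $\ell_k/\kappa_k$ to an orthonormal basis $e_1,\dots,e_K$, and set $\Lambda_k'=\sum_ie_k(i)\Lambda_i$. The change of variables $(A,\{\Lambda_i\})\mapsto(W,\{\Lambda_k'\})$ is orthogonal, and

$$F=\sum_{k\le N}\|\kappa_ku_ku_k^T-\Lambda_k'\|^2+\sum_{k>N}\|\Lambda_k'\|^2,\qquad \widehat F=\sum_k\kappa_k^2\Big(\|u_k\|^4-\sum_jw_{jk}^4\Big).\tag{4}$$

Now map $\Lambda_k'$ to $\Pi_k\Lambda_k'\Pi_k^T$ for $k\le N$. ∎

## 3. Separation probability of unconstrained algorithms

### 3.1. Equivariant methods

Let $f$ be either cost. A *method* is a measurable rule that assigns an output $\Phi(x_0)$ to a starting point $x_0$. The output may be the iterate at which an algorithm stops, or the limit of its iterates (zero if there is no limit). The method is *equivariant* if

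$$\Phi(Qx_0)=Q\Phi(x_0)\quad\text{for every orthogonal }Q\text{ with }f\circ Q=f.$$

For a randomized method, equality in distribution suffices.

HTRM is equivariant when its initial matrix $B_0$ is a multiple of the identity and its tests use only function values and inner products. Indeed, replace the iterate $x$ and the model matrix $B$ by $Qx$ and $QBQ^T$. The gradient, the trust region step and the quasi-Newton direction are multiplied by $Q$. The reduction ratio and the function along the search line do not change. The BFGS formula returns $QB_+Q^T$ in place of $B_+$, and induction applies.

The same reasoning covers gradient descent, conjugate gradients, BFGS and L-BFGS. It also covers their versions constrained to the sphere $\|A\|=1$.

In a *Gaussian start*, $A_0$ has independent standard normal entries and, for $F$, $\Lambda_i=\operatorname{Diag}(A_0M_iA_0^T)$. To *shuffle* a matrix is to permute the entries of each column by an independent uniform permutation.

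**Lemma 3.** *Assume (O). For an equivariant method with a Gaussian start, shuffling does not change the distribution of the output $W$.*

**Proof.** The entries of $W_0$ are independent standard normal variables. Initially $\Lambda'_k=\kappa_k\operatorname{Diag}(u_ku_k^T)$ for $k\le N$, and $\Lambda_k'=0$ otherwise. The law of the start is therefore invariant under the maps of Lemma 2, and by equivariance so is that of the output. ∎

### 3.2. Bounds for all equivariant methods

**Theorem 1.** *Assume (O) and a Gaussian start. An equivariant method for $F$ or $\widehat F$ returns a separator with probability at most $N!/N^N$. If its output has zero cost almost surely, then*

$$\mathbb E\operatorname{rank}A\le N\big[1-(1-1/N)^N\big].$$

**Proof.** By Lemma 3 we may shuffle the output, and this preserves the number of nonzero entries in each column. When each column has at most one, shuffling places these entries in independent uniform rows. The rank is the number of rows reached, and a separator requires all $N$. ∎

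Weak separation is easier to achieve. For $N=2$, every shuffle of the columns $(1,0)^T$ and $(\varepsilon,\varepsilon)^T$, with $0<\varepsilon<1$, is weakly separating. The next theorem determines how much can be gained by such choices of scale.

**Theorem 2.** *Assume (O) and a Gaussian start.*

*(i) For any equivariant method for $F$ or $\widehat F$, the probability that at least $n$ sources dominate some output is at most*

$$\binom Nn^2\frac{n!}{N^n}\Big(\frac N{N-1}\Big)^{n(n-1)/2}.\tag{5}$$

*For $n=N$ this is at most $e^{N/2}N!/N^N$. For $n=\lceil0.93N\rceil$ it still tends to zero exponentially.*

*(ii) Let $p_N$ be the largest probability with which an equivariant method for $\widehat F$ returns a weak separator. Then $p_N$ does not depend on the data, it also bounds methods for $F$, and*

$$p_N=e^{-(c_*+o(1))N},\qquad c_*=1+\frac1e-\int_0^1\frac{1-e^{-h}}h\,dh=0.5712\ldots$$

**Proof.** By Lemma 3, upper bounds need only be proved for the shuffle of a fixed matrix. We may take its $N^2$ moduli to be distinct and nonzero, since a small perturbation preserves every strict dominance.

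(i) Fix a set $S$ of $n$ columns and distinct rows $j_k$ for $k\in S$. Condition on the independent variables $x_k=|w_{j_kk}|$. Let $G_m(x)$ be the fraction of entries of column $m$ with modulus below $x$.

For each column $m$ we need $|w_{j_km}|<x_k$ for all $k\in S\setminus\{m\}$. Reveal these entries in increasing order of $x_k$. Each success uses up an entry that would also meet all later requirements. The probability of meeting all the requirements is therefore at most the product of their separate probabilities.

The separate probability is $G_m(x_k)$ if $m\notin S$. If $m\in S$, it is

$$\frac{NG_m(x_k)-\mathbf 1[x_m<x_k]}{N-1}.$$

This is at most $G_m(x_k)$ when $x_m<x_k$, and it equals $\frac N{N-1}G_m(x_k)$ otherwise. The second case occurs for $\binom n2$ ordered pairs. Hence the probability that $k$ dominates $j_k$ for all $k\in S$ is at most

$$\Big(\frac N{N-1}\Big)^{\binom n2}\prod_{k\in S}\pi_k,\qquad \pi_k=\mathbb E\prod_{m\ne k}G_m(x_k).$$

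Here $\pi_k$ is the probability that source $k$ dominates a given output, so $\sum_k\pi_k=1$. Maclaurin's inequality gives $\sum_S\prod_{k\in S}\pi_k\le\binom NnN^{-n}$. There are $\binom Nnn!$ choices of rows, and (5) follows. For $n=\lceil0.93N\rceil$, Stirling's formula shows that the logarithm of (5) is $(-0.057\ldots+o(1))N$.

(ii) Let $X$ be a matrix whose shuffle is most likely to be weakly separating. It exists because only the ordering of the moduli matters. Appendix A shows that this probability is $e^{-(c_*+o(1))N}$. It remains to attain it by an equivariant method.

An orthogonal symmetry of $\widehat F$ permutes the $N^N$ subspaces of Lemma 1. It therefore permutes their one-dimensional intersections, which are the coordinate axes of $W$. Two axes lie in a common subspace exactly when they belong to different columns. So every symmetry is a signed permutation of the entries that maps columns to columns.

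Now replace the $i$th largest modulus in the $k$th longest column of $W_0$ by the $i$th largest modulus in column $k$ of $X$, keeping signs. Return zero in case of ties or zero entries. This rule commutes with all the symmetries. From a Gaussian start it returns a shuffle of $X$, up to signs and the order of the columns. ∎

### 3.3. Gradient flow and exact Hessians

**Theorem 3.** *Assume (O), and let each column of $W_0$ have a unique entry of largest modulus. The gradient flow of $\widehat F$ converges, and so does that of $F$ started with $\Lambda_i=\operatorname{Diag}(A_0M_iA_0^T)$. Each limiting column of $W$ has exactly one nonzero entry, in the position of its largest initial entry. From a Gaussian start, both bounds of Theorem 1 are therefore equalities.*

**Proof.** By (4) the columns evolve separately. Fix $k$, and put $z_j=w_{jk}^2$, $Z=\sum_jz_j$ and $c=8\kappa_k^2$. Let $\kappa_k\mu_j$ be the diagonal entries of $\Lambda_k'$. The flow of $F$ is

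$$\dot z_j=-c(Z-\mu_j)z_j,\qquad \dot\mu_j=2(z_j-\mu_j),\qquad \mu_j(0)=z_j(0).$$

For $\widehat F$, the first equation holds with $\mu_j=z_j$. Entries keep their signs, and zero entries may be ignored.

Set $y_j=\log z_j+\theta\mu_j$, with $\theta=c/2$ for $F$ and $\theta=0$ for $\widehat F$. In both cases

$$\dot y_j=-c(Z-z_j)\le0.$$

Since $\mu_j\ge0$, all the $z_j$ and $\mu_j$ are bounded.

Let $z_1(0)$ be the largest entry and let $j>1$. As long as $z_1>z_j$ we have $\mu_1>\mu_j$, and then $z_j/z_1$ decreases. Thus $z_j\le\rho z_1$ at all times, for some $\rho<1$, and $\dot y_1-\dot y_j\ge c(1-\rho)z_1$. With $S(t)=\int_0^tz_1$, this gives

$$z_j\le Ce^{-c(1-\rho)S}\dot S.$$

Hence $z_j$ is integrable and $y_1$ has a finite limit. It follows that $z_1$ stays away from zero, so $S\to\infty$ and $z_j\to0$.

For $\widehat F$ this finishes the proof. For $F$, we have $\dot\mu_1=2(e^{y_1-\theta\mu_1}-\mu_1)$. The right side has slope at most $-2$ in $\mu_1$, and $y_1$ converges. So $\mu_1$ and $z_1$ converge. ∎

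Gradient flow thus only rounds its initial guess. Exact second-order information can achieve even less.

**Proposition 1.** *Assume (O), and suppose that $3\max_jw_{jk}^2<\|u_k\|^2$ for every column of $W_0$. A Gaussian start satisfies this with probability tending to one. Apply the trust region method to $\widehat F$ with exact Hessians and exactly solved subproblems. Let the initial radius be at least $\|A_0\|/3$, and let steps with reduction ratio above one be accepted without reducing the radius. Then the iterates are $(2/3)^tA_0$, $t=0,1,\dots$*

**Proof.** The Hessian block of column $k$ is

$$4\kappa_k^2\big(\|u_k\|^2I+2u_ku_k^T-3\operatorname{diag}(w_{jk}^2)\big),$$

which is positive definite along the ray through $A_0$. Euler's identity gives $\nabla^2\widehat F(A)A=3\nabla\widehat F(A)$, so the step is $-A/3$. The predicted and actual reductions are $\frac23\widehat F$ and $\frac{65}{81}\widehat F$, so the step is accepted and the argument repeats. For a Gaussian start, with probability tending to one, all $w_{jk}^2\le5\log N$ and all $\|u_k\|^2\ge N/2$. ∎

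## 4. Application to blind source separation

### 4.1. Cumulant matrices and the identity start

Let the whitened observations be $\tilde As$, where the sources $s_k$ are independent with unit variances and nonzero kurtoses $\gamma_k$. Then $\tilde A$ is orthogonal; denote its columns by $\tilde a_k$. The fourth-order cumulant slices are

$$M_{pq}=\sum_k\gamma_k\tilde a_k(p)\tilde a_k(q)\,\tilde a_k\tilde a_k^T.$$

The profiles of sources $k$ and $m$ have inner product $\gamma_k\gamma_m(\tilde a_k^T\tilde a_m)^2$. So (O) holds, and Section 3 applies to the exact cumulant cost of [2] once its orthogonality constraint is dropped.

In practice one often starts from $A_0=I$. Gradient flow loses the same proportion of the rank in that case.

**Theorem 4.** *Assume (O), with $\tilde A$ uniformly distributed on the orthogonal group, and let $A_0=I$. For either flow in Theorem 3, the limit satisfies $\operatorname{rank}A/N\to1-1/e$ in probability.*

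**Proof.** We use the Gaussian coupling of [12]. Fix $r$. Up to normalization, any $r$ columns of $W_0=\tilde A$ arise by Gram–Schmidt from independent standard normal vectors $g_1,\dots,g_r$. Outside an event of probability smaller than every power of $1/N$,

$$\|g_k\|_\infty\le\log N,\qquad \|g_k\|^2\ge N/2,\qquad |g_k^Tg_m|\le\sqrt N\log N\quad(k\ne m).$$

Orthogonalization then changes each entry by at most $\eta=C_rN^{-1/2}\log^2N$.

For a standard normal $g$, the ratio $\mathbb P(|g|>t\pm2\eta)/\mathbb P(|g|>t)$ tends to one uniformly on $0\le t\le\log N$. So a given entry of $g_k$ exceeds the others in modulus by the margin $\pm2\eta$ with probability $(1+o(1))/N$. By independence of the $g_k$, the $r$ columns have their maxima in prescribed rows with probability $(1+o(1))N^{-r}$.

By the method of factorial moments, the numbers of columns choosing rows 1 and 2 converge to independent Poisson variables of mean one. The rows are exchangeable. The fraction of unchosen rows therefore has mean tending to $1/e$ and variance tending to zero, and Theorem 3 completes the proof. ∎

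### 4.2. Correlated profiles

Time-lagged covariance matrices usually have correlated profiles, and the symmetry is then lost. For two sources and orthogonal mixing, this does not affect the gradient flow of $\widehat F$. By (3), the flow conserves $w_{1k}^2-w_{2k}^2$, a balance law familiar from two-layer networks [13]. It is bounded and converges to a critical point [14], which is a zero by homogeneity. For any two non-parallel profiles, Lemma 1 then gives success probability exactly $1/2$ from a Gaussian start.

For larger $N$ we have the following result, proved in Appendix B.

**Theorem 5.** *Let $\tilde A$ be orthogonal, and let the profiles be $\varepsilon_1\ell_1,\dots,\varepsilon_N\ell_N$, where the $\ell_k$ are linearly independent. Fix $\delta>0$ and $\varepsilon_1>0$. Choose $\varepsilon_2,\dots,\varepsilon_N>0$ in turn, each sufficiently small given the preceding ones. From a Gaussian start, the gradient flow of $\widehat F$ converges to a separator with probability at most $N!/N^N+\delta$.*

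The proof shows that, in this regime, correlation favors outputs that already carry a source.

## 5. Numerical values

The table evaluates the formulas above under (O) and a Gaussian start. No simulation is involved.

| $N$ | Separator, upper bound | Weak separator, bound (5) | Mean rank under gradient flow |
|---|---|---|---|
| 3 | 0.222 | 0.750 | 2.11 |
| 5 | 0.0384 | 0.358 | 3.36 |
| 10 | $3.63\times10^{-4}$ | 0.0416 | 6.51 |
| 20 | $2.32\times10^{-8}$ | $3.96\times10^{-4}$ | 12.83 |

Experiments with very few sources can therefore succeed regularly, while the same method almost always fails with twenty.

## 6. Conclusions

For exact whitened cumulant data and a Gaussian start, equivariant minimization separates the sources with exponentially small probability, even when the outputs are rescaled. We have determined the optimal exponent. The method that attains it is artificial and serves only to show sharpness.

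A remedy must break the column symmetry. Determinant penalties, row normalization and relative gradients do so and are not covered by our bounds. The constraint $\|A\|=1$ does not. The separation probability for general mixing matrices, and for correlated profiles of comparable norms when $N\ge3$, remains open.

## Appendix A. The optimal exponent

List the entries of a fixed matrix in decreasing order of modulus, and reveal their shuffled rows in that order. Call an entry a *hit* if it is the first to fall in its row, and a *miss* otherwise. The hits are the row maxima. Weak separation holds exactly when they form a *transversal*, that is, one entry from each column.

Suppose that $j$ hits have occurred and that $i$ entries of the current column have been placed. The next entry is a hit with probability $(N-j)/(N-i)$. A feasible transversal $\tau$ is therefore the set of hits with probability

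$$P(\tau)=\prod_{\text{hits}}\frac{N-j}{N-i}\ \prod_{\text{misses}}\frac{j-i}{N-i},\tag{A.1}$$

where misses are counted up to the last hit.

For $0<q<1$ define $\varphi(q)=\sup_{m\ge1}\log(mq^{m-1})$, with $m$ real. This function is nondecreasing and vanishes for $q\le1/e$. For $q=e^{-h}$ with $0<h<1$, it equals $h-1-\log h$. Integration by parts gives

$$\int_0^1\varphi(q)\,dq=\int_0^1(h-1-\log h)e^{-h}\,dh=1-c_*.\tag{A.2}$$

**Upper bound.** In each column, the denominators in (A.1) up to the hit are $N,N-1,\dots$. Reassign $N$ to the hit and $N-1-i$ to the earlier miss with index $i$. Every miss, before or after the hit of its column, then has a factor at most $j/(N-1)$. Thus

$$P(\tau)\le\frac{N!}{N^N}\prod_{\text{misses}}\frac j{N-1}.$$

Put $s=\lceil\sqrt N\rceil$. Divide the hits into $B\le s$ consecutive groups of sizes $s_1\le s$ and $s_2=\dots=s_B=s$. Cut the list after the last hit of each group, and write the length of block $b$ as $m_bs_b$, where $m_b\ge1$. There are at most $N^{2s}$ choices of these lengths. Each miss in block $b$ has a factor at most $q_b=(s_1+\dots+s_b)/N$.

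Fix the lengths. Give each entry of block $b$ the weight $1/m_b$, and give later entries weight zero. The weights add up to $N$. The sum, over all transversals, of the product of their weights is the product of the $N$ column sums. By the arithmetic–geometric mean inequality it is at most one. Hence at most $\prod_bm_b^{s_b}$ transversals have these block lengths, and their total probability is at most

$$\frac{N!}{N^N}\prod_b\big(m_bq_b^{m_b-1}\big)^{s_b}.$$

The last block contributes at most $N^{2s}$. For $b<B$, monotonicity gives $s_b\varphi(q_b)\le N\int_{q_b}^{q_{b+1}}\varphi$. By (A.2), the probability of weak separation is at most

$$\frac{N!}{N^N}\,N^{4s}e^{(1-c_*)N}=e^{-c_*N+O(\sqrt N\log N)}.$$

**Lower bound.** Fix an integer $L\ge3$, and put $h_r=r/L$ and $a_r=e^{-h_r}$. Define

$$\omega_1=1-a_2,\qquad \omega_r=a_r-a_{r+1}\quad(1<r<L),\qquad \omega_L=1/e.$$

These numbers sum to one, and $\omega_1\ge\dots\ge\omega_{L-1}$.

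We assign types to some of the entries, an entry of type $r$ having weight $h_r$. We want $N\omega_r/h_r+O_L(1)$ entries of type $r$, with total weight exactly one in every column. This is a perfect packing of a decreasing size distribution, in the spirit of [15], and we construct it directly.

First allow fractional numbers of columns. Entries of type $L$ occupy a column each. For $r=L-1,\dots,1$, place all remaining entries of type $r$ in columns that contain $\lfloor L/r\rfloor$ of them. If $\rho=L\bmod r$ is positive, complete each such column with one entry of type $\rho$.

The supply of type $\rho$ suffices. It is requested only by types $r=(L-\rho)/k>\rho$ with $k$ a positive integer, and there are fewer than $(L-\rho)/\rho$ of these. Each requests at most

$$\frac{N\omega_r}{kh_r}=\frac{N\omega_rL}{L-\rho}\le\frac{N\omega_\rho L}{L-\rho}$$

entries. The total is at most $N\omega_\rho/h_\rho$. Since the total weight is $N$, exactly $N$ columns are used. Round down the number of columns of each pattern, and make up the difference with columns of type $L$.

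Order the entries by decreasing type, with untyped entries last. Choose a transversal at random, picking an entry of each column independently with probability equal to its weight. With probability tending to one, it has $N\omega_r+O_L(N^{2/3})$ entries of each type $r$. Each such transversal is chosen with probability $e^{o(N)}\prod_rh_r^{N\omega_r}$. Their number is therefore at least $e^{o(N)}\prod_rh_r^{-N\omega_r}$.

For each of them, the hit factors in (A.1) have product at least $N!/N^N$. There are no misses of type $L$. There are $N\omega_r(1/h_r-1)+o(N)$ misses of type $r<L$, and each has $i<L$ and $j\ge Na_{r+1}-o(N)$. In particular, these transversals are feasible. Summing (A.1) over them gives

$$\liminf_{N\to\infty}\frac{\log p_N}N\ge-1+\sum_{r<L}\omega_r\Big[h_r-1-\log h_r-\frac{1-h_r}r\Big].$$

Since $\omega_r\le2/L$ for $r<L$, the last terms add up to $O(\log L/L)$. The rest of the sum tends to (A.2) as $L\to\infty$, so the right side tends to $-c_*$. ∎

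## Appendix B. Proof of Theorem 5

Keep $N$ rows, but consider only the first $n$ columns, with cost $f=\widehat F/4$. Call a zero of $f$ *regular* if none of its columns vanishes. We prove by induction on $n$ that, with probability as close to one as desired, the flow converges to a regular zero with the following property.

**(P)** *If a column ends in a row used by no earlier column, then its largest initial entry was in that row.*

For $n=N$, a separator with property (P) requires the column maxima of $W_0$ to lie in distinct rows. This event has probability $N!/N^N$, so the theorem follows. The case $n=1$ is the one-column calculation in Theorem 3.

For the inductive step, fix a start from which the first $n-1$ columns, taken alone, converge to a regular zero. Write $v$ for column $n$ and put $\varepsilon=\varepsilon_n$. By dominated convergence, it suffices to show the following for almost every $v(0)$ and all sufficiently small $\varepsilon$: the flow reaches a regular zero, the earlier columns keep their rows, and $v$ satisfies (P).

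Split the earlier columns into the entries $d$ that are nonzero at their limit, with limiting value $d_*$, and the remaining entries $y$. Let $V_j$ be the span of the profiles of the columns ending in row $j$. By (3), $f=\frac12\|R\|^2$, where

$$R=J(d)y+O(\|y\|^2)+\varepsilon q(v),\qquad q(v)=(v_jv_l\ell_n)_{j<l}.$$

For $d$ near $d_*$, the map $J(d)$ is injective. Its range is $\bigoplus_{j<l}(V_j+V_l)$, independently of $d$. Let $\Pi$ be the orthogonal projection onto the complement of this range, and define

$$\phi(v)=\tfrac12\|\Pi q(v)\|^2=\tfrac12\sum_{j<l}\beta_{jl}v_j^2v_l^2,\qquad \beta_{jl}=\operatorname{dist}^2(\ell_n,V_j+V_l)>0.$$

**Step 1: the flow of $\phi$.** After the time change $ds=\|v\|^2d\tau$, the direction $v/\|v\|$ follows the gradient flow of $\phi$ on the sphere, and $d\log\|v\|/ds=-4\phi(v/\|v\|)$. Since $\phi$ is analytic, the direction converges to a critical point [14].

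If $v_jv_l\ne0$ at that point, transferring mass between $v_j^2$ and $v_l^2$ has second derivative $-\beta_{jl}<0$. The starts converging to such strict saddles form a null set, by the stable manifold theorem applied to the time-one map [16]. The remaining critical points are the axes, which are nondegenerate zeros on the sphere. There $\int\phi\,ds<\infty$. So for almost every start, $v$ converges to a nonzero point $v_*$ on an axis.

If row $j$ is unused, then $V_j=0$, and $\beta_{jm}\ge\beta_{lm}$ for all $m\ne j,l$. Hence

$$\frac d{d\tau}\log\frac{v_j^2}{v_l^2}\le2\beta_{jl}(v_j^2-v_l^2).$$

An unused row that starts below another row stays below it. This is (P).

**Step 2: approximation of the full flow.** By continuous dependence, at a large fixed time and for small $\varepsilon$, the point $(d,y,v)$ is arbitrarily close to $(d_*,0,v(0))$. Near that point,

$$\tfrac d{dt}\|y\|\le-c\|y\|+C\varepsilon,\qquad \|\dot d\|\le C(\|y\|+\varepsilon)^2,\qquad \|\dot v\|\le C\varepsilon(\|y\|+\varepsilon).$$

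After a further time $O(\log(1/\varepsilon))$ we have $y=O(\varepsilon)$, while $d$ and $v$ have moved arbitrarily little.

Put $y=\varepsilon\zeta$, use the time $\tau=\varepsilon^2t$ measured from this moment, and set $\xi=\zeta+(J^TJ)^{-1}J^Tq$. Then $J\zeta+q=J\xi+\Pi q$. The derivatives $\partial J/\partial d_k$ map into the range of $J$, which $\Pi$ annihilates. On compact sets the equations therefore become

$$\varepsilon^2\xi'=-J^TJ\xi+O(\varepsilon),\qquad v'=-\nabla\phi(v)+O(\|\xi\|+\varepsilon),\qquad d'=O(\|\xi\|+\varepsilon).$$

It follows that $\|\xi\|\le Ce^{-c\tau/\varepsilon^2}+C\varepsilon$. By Gronwall's inequality, on any bounded $\tau$-interval, $d$ stays arbitrarily close to $d_*$ and $v$ to the flow of Step 1. At a large fixed $\tau$, the point is thus arbitrarily close to $(d_*,0,v_*)$, and $\sqrt f/\varepsilon$ is arbitrarily small.

**Step 3: capture.** Let $v_\perp$ be the part of $v$ off the axis of $v_*$. On a small neighborhood of $(d_*,0,v_*)$ that does not depend on $\varepsilon$, linear independence of the profiles gives

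$$f\asymp\|y\|^2+\varepsilon^2\|v_\perp\|^2,$$

with constants independent of $\varepsilon\le1$.

Let $R_2$ be the part of $R$ that is quadratic in $(y,v_\perp)$; the rest of $R$ is linear in these variables. Then $\|R_2\|\le C(\|y\|^2+\varepsilon\|v_\perp\|^2)\le\frac12\|R\|$ after shrinking the neighborhood. Differentiating in the direction $(y,v_\perp)$ gives

$$\langle\nabla f,(y,v_\perp)\rangle=\langle R,R+R_2\rangle\ge f.$$

Since $\|(y,v_\perp)\|\le C\sqrt f/\varepsilon$, we obtain $\|\nabla f\|\ge c\varepsilon\sqrt f$. While the trajectory stays in the neighborhood, its remaining length is therefore at most $2\sqrt f/(c\varepsilon)$, which is small by Step 2. So it never leaves, and it converges to a regular zero with the same pattern as $(d_*,0,v_*)$. ∎

## References

[1] T.J. Zeng, Q.Y. Feng, Non-orthogonal joint diagonalization algorithm based on hybrid trust region method and its application to blind source separation, Neurocomputing 133 (2014) 280–294.

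[2] J.-F. Cardoso, A. Souloumiac, Blind beamforming for non-Gaussian signals, IEE Proc. F 140 (1993) 362–370.

[3] B. Afsari, P.S. Krishnaprasad, Some gradient based joint diagonalization methods for ICA, in: Proc. ICA, 2004.

[4] X.-L. Li, X.-D. Zhang, Nonorthogonal joint diagonalization free of degenerate solution, IEEE Trans. Signal Process. 55 (2007) 1803–1814.

[5] R. Ge, F. Huang, C. Jin, Y. Yuan, Escaping from saddle points: online stochastic gradient for tensor decomposition, in: Proc. COLT, 2015.

[6] W. Ding, J. Li, S. Zhang, Projectively and weakly simultaneously diagonalizable matrices and their applications, arXiv:2205.13245.

[7] B. Afsari, Sensitivity analysis for the problem of matrix joint diagonalization, SIAM J. Matrix Anal. Appl. 30 (2008) 1148–1171.

[8] Q. Rebjock, N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.

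[9] A.Y. Ng, Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance, in: Proc. ICML, 2004.

[10] Z. Li, Y. Zhang, S. Arora, Why are convolutional nets more sample-efficient than fully-connected nets?, in: Proc. ICLR, 2021.

[11] A. Anandkumar, R. Ge, D. Hsu, S.M. Kakade, M. Telgarsky, Tensor decompositions for learning latent variable models, J. Mach. Learn. Res. 15 (2014) 2773–2832.

[12] T. Jiang, Maxima of entries of Haar distributed matrices, Probab. Theory Relat. Fields 131 (2005) 121–144.

[13] S.S. Du, W. Hu, J.D. Lee, Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced, in: Proc. NeurIPS, 2018.

[14] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria 1982–1983, Bologna, 1984, 115–117.

[15] N. Karmarkar, Probabilistic analysis of some bin-packing problems, in: Proc. FOCS, 1982.

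[16] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, B. Recht, First-order methods almost always avoid strict saddle points, Math. Program. 176 (2019) 311–337.
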